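# Conditionals Can Count the Strata of Impossibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Wen's counterpossible logic **SCP1** separates metaphysical from logical impossibility. This paper asks whether the logic of the conditional registers that separation. We allow $n$ nested necessities below logical necessity, so that $n=1$ gives **SCP1**. Over the class of all models, the valid formulas without modal operators do not depend on $n$. We then formalize the idea that every consistent world is normal, and show that it determines a unique, decidable theory for each $n$. Call a formula a *law* if all its substitution instances, modal ones included, belong to this theory. The laws built from Boolean connectives and the conditional alone determine $n$. For every $n\ge1$ they form a $\Pi^0_1$-complete set, so they have no recursive axiomatization. For $n=1$, by contrast, the laws without conditionals are axiomatized by adding one axiom to the modal part of **SCP1**.

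## 1 Introduction

Non-vacuists hold that a conditional with an impossible antecedent may be false. They may also hold that antecedents can be impossible to different degrees.

1. If Socrates had been a number, he would not have been Greek.
2. If it were both raining and not raining, classical logic would be mistaken.

Under the first supposition we continue to reason classically. Under the second we cannot.

Nolan [12] evaluates such conditionals at impossible worlds, subject to the Strangeness of Impossibility Condition, and Berto, French, Priest and Ripley [2] give a selection semantics of this kind. Huang and Wen [7] add a stratification. Their normal worlds obey classical logic and are divided into classes of metaphysical alternatives. An antecedent is evaluated in the innermost region in which it can be true. Their system **SCP1** has a conditional $>$ and two necessity operators, $\Box_M$ and $\Box_L$, and they show it to be complete and decidable.

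There is also a tradition of recovering necessity from conditionals. Lewis [10] and Williamson [15] define $\Box\varphi$ by formulas such as $\neg\varphi>\bot$, which presuppose vacuism. Lange [9] identifies grades of necessity through their stability under counterfactual suppositions. It is therefore natural to ask: *can the stratification be detected in principles that mention only the conditional?*

The answer depends on how many normal worlds there are. Huang and Wen describe the normal region as containing every classically consistent world, but their models need not meet this description. We formalize a strong reading of it by *full* models. For $n$ nested necessities below $\Box_L$, we prove the following.

- Full models exist and have a single theory, which is decidable (Theorems 7 and 9).
- Ordinary validity of box-free formulas does not depend on $n$. Requiring fullness only up to a fixed depth adds no valid schema (Propositions 11 and 12).
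- The box-free schemas valid in full models decrease strictly as $n$ grows (Theorem 14). For $n=1$, box-free conditions characterize $\Box_M$ and $\Box_L$ up to equivalence in full models (Theorem 15).
- For every $n\ge1$, the set of these schemas is $\Pi^0_1$-complete (Theorem 18).
- For $n=1$, the conditional-free schemas valid in full models are finitely axiomatizable (Theorem 19).

Full models follow Carnap's treatment of logical necessity [3]. The schemas valid in his propositional semantics are just the theorems of S5 [11, 14]; see Bacon and Fine [1] for other treatments of logical necessity. Our lower bound reduces from a unification problem that Wolter and Zakharyaschev [16] proved undecidable. Kocurek, Walsh and Weiss [8] have shown that Stalnaker's first-order conditional semantics is not recursively axiomatizable. Here the language is propositional.

## 2 Philosophical Motivation

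An **SCP1** model may contain no normal world at which a given atom $p$ is true. It then makes $\Box_L\neg p$ true and treats "if $p$" as an anti-logical supposition. If $\Box_L$ is to express logical necessity, such a model leaves out a possibility.

We cannot simply demand that every satisfiable formula hold at some normal world. Both $p$ and $\neg(p>(p\to p))$ are satisfiable. However, if $p$ holds at a normal world, then the supposition $p$ selects only normal worlds, and $p>(p\to p)$ holds at every normal world.

The conflict has a natural resolution. Whether a conditional can fail depends on whether its antecedent is logically possible, so the status of the antecedent should be settled first. We admit every possibility that can be stated without $>$ and $\Box_L$. We then admit every possibility of the next level that is compatible with these decisions, and so on. This preference for more possibilities is akin to Halpern and Moses's preference for minimal knowledge [6].

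As in Carnap's semantics, the resulting theory is not closed under substitution. It contains $\Diamond_Lp$ but not $\Diamond_L(p\wedge\neg p)$. Its general principles are the formulas that remain true whatever sentences replace their atoms. These will be our *laws*.

## 3 Full Stratified Models

### 3.1 Semantics

**Definition 1 (Formal Language).** For $n\ge0$, the language $\mathscr L_n$ is generated from a countably infinite set of atoms by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid\Box_i\varphi\mid\Box_L\varphi\mid(\varphi>\varphi)\qquad(1\le i\le n).$$
Other connectives are the usual abbreviations, and $t(\varphi):=\varphi\to\varphi$. A formula is *pure* if it contains no $\Box_i$ and no $\Box_L$. The *depth* $d(\varphi)$ is the nesting depth of $>$ and $\Box_L$ in $\varphi$. The operators $\Box_i$ do not count towards depth.

**Definition 2 (Structures).** An *$n$-structure* is a tuple $M=(W,N,R_1,\dots,R_n,f,V)$, where:

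- $N\subseteq W$ is a non-empty set of normal worlds;
- $R_1\subseteq\dots\subseteq R_n$ are equivalence relations on $N$, and $R_{n+1}:=N\times N$;
- $f:N\times\mathscr L_n\to\mathcal P(W)$ and $V:\mathscr L_n\to\mathcal P(W)$.

Write $[\varphi]$ for the set of worlds at which $\varphi$ is true. If $w\notin N$, then $w\Vdash\varphi$ iff $w\in V(\varphi)$. If $w\in N$, atoms are evaluated by $V$, the Boolean connectives are classical, and
$$w\Vdash\Box_i\varphi\iff R_i(w)\subseteq[\varphi],\qquad w\Vdash\Box_L\varphi\iff N\subseteq[\varphi],$$
$$w\Vdash\alpha>\beta\iff f(w,\alpha)\subseteq[\beta].$$

We write $M\vDash\varphi$ if $N\subseteq[\varphi]$, and call $\alpha$ *possible in $M$* if $[\alpha]$ meets $N$. For possible $\alpha$ and $w\in N$, put
$$\operatorname{rk}(w,\alpha)=\min\{i\mid R_i(w)\cap[\alpha]\ne\varnothing\},\qquad S(w,\alpha)=R_{\operatorname{rk}(w,\alpha)}(w)\cap[\alpha].$$
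Ranks lie in $\{1,\dots,n+1\}$.

**Definition 3 (Semantic Constraints).** A pair $(w,\alpha)\in N\times\mathscr L_n$ is *regular* if $\varnothing\neq f(w,\alpha)\subseteq[\alpha]$ and, whenever $\alpha$ is possible, $f(w,\alpha)\subseteq S(w,\alpha)$. An *$n$-model* is an $n$-structure in which all pairs are regular. A formula $\varphi$ is *$n$-valid* if $M\vDash\varphi$ for every $n$-model $M$.

With $\Box_1=\Box_M$, the $1$-models are exactly the **SCP1** models of [7] that have a normal world. Regularity combines the constraints (ne), (id), (soc-m) and (sic), while (rl) and (modal) are built in. We omit $n$ when it is fixed.

We shall often specify $f$ on some pairs and complete it *by default*. This means adding a non-normal world $e$ at which every formula is true, and setting, on the remaining pairs,
$$f(w,\alpha)=\begin{cases}S(w,\alpha)&\text{if $\alpha$ is possible,}\\ \{e\}&\text{otherwise.}\end{cases}$$
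This is a legitimate recursion, since $[\alpha]$ depends on $f$ only at proper subformulas of $\alpha$. Pairs completed by default are regular.

**Definition 4 (Full Models).** A model $M$ is *full* if the following holds for every formula $\varphi$ and every model $M'$: if $\varphi$ is possible in $M'$, and the same formulas of depth less than $d(\varphi)$ are possible in $M$ and $M'$, then $\varphi$ is possible in $M$.

### 3.2 Existence and uniqueness

Let $\operatorname{Ant}(\varphi)$ be the set of antecedents of conditionals occurring in $\varphi$, and let
$$\operatorname{Pre}(\varphi)=\operatorname{Ant}(\varphi)\cup\{\neg\alpha\mid\Box_L\alpha\text{ is a subformula of }\varphi\}.$$
All members of $\operatorname{Pre}(\varphi)$ have depth less than $d(\varphi)$.

**Definition 5 (Witnesses).** By recursion on depth, let $\mathrm{Poss}_n$ be the set of formulas that have a witness. A *witness* for $\varphi$ is a structure in which:

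- $\varphi$ is possible;
- all pairs in $N\times\operatorname{Ant}(\varphi)$ are regular;
- a member of $\operatorname{Pre}(\varphi)$ is possible iff it belongs to $\mathrm{Poss}_n$.

A structure $M$ *contains* a witness $M_\varphi$ for $\varphi$ if $W_\varphi\subseteq W$, $N_\varphi=N\cap W_\varphi$, the valuations agree on $W_\varphi$, and the two structures have the same sets $R_i(w)$ and $f(w,\alpha)$ for all $w\in N_\varphi$, $i\le n$ and $\alpha\in\operatorname{Ant}(\varphi)$.

In particular, a formula of depth $0$ belongs to $\mathrm{Poss}_n$ as soon as it is possible in some structure.

**Lemma 6 (Gluing Lemma).** Suppose that a structure $M$ contains a witness $M_\varphi$ for each $\varphi\in\mathrm{Poss}_n$. Suppose also that every pair lying in none of the sets $N_\varphi\times\operatorname{Ant}(\varphi)$ is regular in $M$. Then $M$ is a model, and its possible formulas are exactly those in $\mathrm{Poss}_n$.

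*Proof.* We prove three claims simultaneously by induction on $\ell$.

(a) Each subformula of $\varphi\in\mathrm{Poss}_n$ of depth at most $\ell$ has the same truth value in $M$ and $M_\varphi$ at every world of $W_\varphi$.

(b) A formula of depth at most $\ell$ is possible in $M$ iff it belongs to $\mathrm{Poss}_n$.

(c) Every pair $(w,\alpha)$ with $d(\alpha)\le\ell$ is regular in $M$.

For (a), use an inner induction on the subformula. Every case except $\Box_L\alpha$ at a normal world follows directly from containment. In that case $\neg\alpha\in\operatorname{Pre}(\varphi)$ has depth less than $\ell$. By (b) at smaller depths, it is possible in $M$ iff it belongs to $\mathrm{Poss}_n$, and hence iff it is possible in $M_\varphi$.

For (b), a formula $\psi\in\mathrm{Poss}_n$ is possible in $M_\psi$, and hence in $M$ by (a). Conversely, if $\psi$ is possible in $M$, then (b) and (c) at smaller depths show that $M$ itself is a witness for $\psi$.

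For (c), we may assume $w\in N_\varphi$ and $\alpha\in\operatorname{Ant}(\varphi)$. By (a), $\alpha$ holds at the same worlds of $W_\varphi$ in both structures. By (b), it is possible in both or in neither. If it is possible, its rank at $w$ is therefore the same in both, and $S^{M_\varphi}(w,\alpha)\subseteq S^M(w,\alpha)$. So regularity passes from $M_\varphi$ to $M$. ∎

**Theorem 7.** Full $n$-models exist. A model is full iff its possible formulas are exactly those in $\mathrm{Poss}_n$.

*Proof.* Take the disjoint union of witnesses $M_\varphi$, one for each $\varphi\in\mathrm{Poss}_n$. Retain their selections on the sets $N_\varphi\times\operatorname{Ant}(\varphi)$ and complete by default. By Lemma 6, this is a model whose possible formulas are those in $\mathrm{Poss}_n$.

Every model with this property is full, because a model $M'$ as in Definition 4 is then a witness for $\varphi$. Finally, any two full models have the same possible formulas, by induction on depth, applying Definition 4 in both directions. ∎

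**Corollary 8 (Extension).** Let $M$ be full. Let $M^+$ be a structure obtained by adding worlds, without changing the status or valuation of any old world, or the sets $R_i(w)$ ($i\le n$) and $f(w,\alpha)$ for old $w$. If every pair $(w,\alpha)$ with $w$ new is regular in $M^+$, then $M^+$ is a full model.

*Proof.* Apply Lemma 6 to $M^+$, with $M_\varphi=M$ for every $\varphi\in\mathrm{Poss}_n$. Each old pair $(w,\alpha)$ is covered, since $\alpha>\alpha$ belongs to $\mathrm{Poss}_n$. ∎

### 3.3 Decidability

Let $\mathbf C_n=\{\varphi\mid\neg\varphi\notin\mathrm{Poss}_n\}$. By Theorem 7, for any full $M$ we have $\varphi\in\mathbf C_n$ iff $M\vDash\varphi$.

**Theorem 9.** $\mathbf C_n$ is decidable.

*Proof.* We filtrate a witness $M$ for $\varphi$. Let $\mathrm{tp}_0(w)$ be the set of subformulas of $\varphi$ true at $w$. For normal $w$ and $1\le i\le n$, let
$$\mathrm{tp}_i(w)=\{\mathrm{tp}_{i-1}(u)\mid u\in R_i(w)\}.$$
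Put $h(w)=(\mathrm{tp}_0(w),\dots,\mathrm{tp}_n(w))$ for normal $w$, and $h(w)=(*,\mathrm{tp}_0(w))$ otherwise.

The new structure has worlds $h[W]$ and normal worlds $h[N]$, and its valuation is read off $\mathrm{tp}_0$. Two normal worlds are $R_i$-related iff they agree in coordinates $i,\dots,n$. For each normal world choose a preimage $w$, and let it select $h[f(w,\alpha)]$ for $\alpha$.

We claim that $h[R_i(w)]=R_i(h(w))$ for $i\le n$. One inclusion holds because $\mathrm{tp}_j$ is constant on $R_i$-classes for $j\ge i$. Conversely, suppose that $h(u)$ and $h(w)$ agree from coordinate $i$ on. Then $\mathrm{tp}_{i-1}(u)\in\mathrm{tp}_i(w)$, so some $w'\in R_i(w)$ agrees with $u$ from coordinate $i-1$ on. If $i>1$, repeat the step inside $R_{i-1}(w')\subseteq R_i(w)$. Eventually we reach a preimage of $h(u)$ in $R_i(w)$.

By induction, a subformula of $\varphi$ now holds at $h(w)$ iff it holds at $w$. For a conditional, use the chosen preimage, which has the same $\mathrm{tp}_0$ as $w$. Regularity on $\operatorname{Ant}(\varphi)$ is inherited from the chosen preimages.

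Thus $\varphi$ has a witness of computably bounded size if it has one at all. Only the values of $f$ and $V$ on subformulas of $\varphi$ matter. After recursively deciding membership for the finitely many formulas in $\operatorname{Pre}(\varphi)$, a finite search decides whether $\varphi\in\mathrm{Poss}_n$. ∎

### 3.4 Validities and laws

**Definition 10 (Laws).** A formula is an *$n$-law* if all its substitution instances in $\mathscr L_n$ belong to $\mathbf C_n$. The set of pure $n$-laws is $\Lambda_n$.

By Theorem 9, $\Lambda_n$ is a $\Pi^0_1$ set. Every valid formula is a law, because validity is closed under substitution. Indeed, given a model and a substitution $\tau$, the assignments $V'(\psi)=[\tau\psi]$ and $f'(w,\alpha)=f(w,\tau\alpha)$ define a model in which $\psi$ holds exactly where $\tau\psi$ held before.

The next two propositions describe settings in which pure formulas cannot detect the strata.

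**Proposition 11.** Let $n\le m$. A formula of $\mathscr L_n$ is $n$-valid iff it is $m$-valid. Moreover, $\mathbf C_m\cap\mathscr L_n=\mathbf C_n$, and hence $\Lambda_m\subseteq\Lambda_n$.

*Proof.* An $m$-structure restricts to an $n$-structure by forgetting $R_{n+1},\dots,R_m$. An $n$-structure expands to an $m$-structure by taking these relations to be $N\times N$, extending $V$ arbitrarily, and completing $f$ by default. Both operations preserve the truth of $\mathscr L_n$-formulas and the regularity of pairs $(w,\alpha)$ with $\alpha\in\mathscr L_n$. So they take models to models. By induction on depth, they also take witnesses for $\mathscr L_n$-formulas to witnesses. ∎

Call a model *$\ell$-full* if a formula of depth at most $\ell$ is possible in it iff it belongs to $\mathrm{Poss}_n$. Already in a $0$-full model, every classically consistent Boolean formula is possible.

**Proposition 12.** Fix $\ell$. A formula is valid iff all its substitution instances hold in all $\ell$-full models.

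*Proof.* One direction is closure under substitution. For the other, let a model $M$ refute $\varphi$, and let $M^*$ be a full model disjoint from it. Choose a contradiction $\kappa=\neg t(\theta)$ of depth greater than $\ell$, and put $\sigma(p)=\kappa>p$ for every atom $p$.

Since no $\sigma$-image is an atom, $\sigma$ is injective on formulas. Every $\sigma$-image properly contains $\kappa$. Hence the formulas of depth at most $\ell$, the $\sigma$-images, and $\kappa$ form three disjoint groups.

Take $N^*\times N$ as the set of normal worlds, with componentwise relations, and evaluate atoms at $(u,w)$ as at $u$. Take the following non-normal worlds:

- those of $M^*$, unchanged;
- those of $M$, where $x$ now satisfies exactly the formulas $\sigma\beta$ with $M,x\Vdash\beta$;
- for each $w\in N$, a world $e_w$ satisfying exactly $\kappa$ and the atoms true at $w$ in $M$.

Define the selections at $(u,w)$ as follows, and complete by default.

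- For $\alpha$ of depth at most $\ell$, select $f^*(u,\alpha)$, replacing each normal $u'$ by $(u',w)$.
- For $\sigma\alpha$, select $f(w,\alpha)$, replacing each normal $w'$ by $(u,w')$.
- For $\kappa$, select $\{e_w\}$.

By induction, a formula of depth at most $\ell$ holds at $(u,w)$ iff it holds at $u$. Likewise, $\sigma\psi$ holds at $(u,w)$ iff $\psi$ holds at $w$, with $e_w$ supplying the atomic case. The first two kinds of pairs therefore inherit regularity from $M^*$ and $M$. The third kind is regular because $\kappa$ is impossible. We have an $\ell$-full model refuting $\sigma\varphi$. ∎

By the completeness theorem of [7], **SCP1** therefore axiomatizes the valid schemas under every bounded form of fullness.

## 4 The Conditional Laws

### 4.1 Two tests

A formula cannot contain a conditional whose antecedent or consequent is longer than the formula itself. Since $f$ is indexed by formulas, a conditional padded with a long tautology behaves somewhat like the fresh atom in Gabbay's irreflexivity rule [5]. Its freshness also survives substitution. Define
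$$\langle\chi;\alpha,\beta\rangle:=\chi\to\big((\alpha\wedge t(\chi\wedge\beta))>\beta\big),\qquad E(\alpha,\delta):=(\alpha>t(\alpha\wedge\delta))\vee\delta,$$
$$P(\alpha):=E(\alpha,\alpha),\qquad\gamma\Rrightarrow\delta:=E(\neg\gamma,\delta).$$
These abbreviations preserve purity and commute with substitution.

**Lemma 13 (Test Lemma).** Let $M$ be full.

1. If $\alpha$ is possible, then $M\vDash\langle\chi;\alpha,\beta\rangle$ iff $S(w,\alpha)\subseteq[\beta]$ for every normal $w\in[\chi]$.
2. $M\vDash E(\alpha,\delta)$ iff $\alpha$ is possible or $M\vDash\delta$.
3. $M\vDash P(\alpha)$ iff $\alpha$ is possible.
4. $M\vDash\gamma\Rrightarrow\delta$ iff $M\nvDash\gamma$ or $M\vDash\delta$.

*Proof.* Item 1: The formula $\alpha'=\alpha\wedge t(\chi\wedge\beta)$ holds at the same normal worlds as $\alpha$. So regularity gives the direction from right to left.

Conversely, suppose that $w\in N\cap[\chi]$ and $S(w,\alpha)\nsubseteq[\beta]$. Reset $f(w,\alpha')$ to $S(w,\alpha)$. No conditional inside $\alpha'$ has antecedent $\alpha'$. Hence all subformulas of $\alpha'$, including $\chi$ and $\beta$, keep their truth sets. Now $\varphi=\neg\langle\chi;\alpha,\beta\rangle$ is true at $w$. Every member of $\operatorname{Pre}(\varphi)$ is a subformula of $\alpha'$ or the negation of one, and the pairs in $N\times\operatorname{Ant}(\varphi)$ remain regular. The modified structure is thus a witness for $\varphi$. By Theorem 7, $\varphi$ is possible in $M$.

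Item 2: Put $\beta=t(\alpha\wedge\delta)$. If $\alpha$ is possible, then $f(w,\alpha)\subseteq N\subseteq[\beta]$ for all normal $w$. This gives the direction from right to left.

Conversely, suppose that $\alpha$ is impossible and $\delta$ is false at $w\in N$. Add a non-normal world $x$ satisfying every formula except $\beta$, and add $x$ to $f(w,\alpha)$. No conditional inside $\beta$ has consequent $\beta$. Hence all subformulas of $\beta$, including $\alpha$ and $\delta$, keep their truth values at the old worlds. The pair $(w,\alpha)$ remains regular, since $x\Vdash\alpha$. Now $\neg E(\alpha,\delta)$ is true at $w$. As in Item 1, the modified structure is a witness for this formula, so it is possible in $M$.

Items 3 and 4 are instances of Item 2. ∎

### 4.2 Counting the strata

The first test lets us compare ranks, in the manner of Lewis's comparative possibility [10]. For $k\ge1$ and $0\le j\le k$, put $a_j=p_j\vee\dots\vee p_k$, and define the pure formula
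$$\lambda_k:=\Big(P(p_k)\wedge\bigwedge_{j<k}\langle q;a_j,\neg a_{j+1}\rangle\Big)\Rrightarrow\neg q.$$

**Theorem 14.** $\lambda_k\in\Lambda_n$ iff $n<k$. Consequently,
$$\Lambda_0\supsetneq\Lambda_1\supsetneq\Lambda_2\supsetneq\cdots.$$

*Proof.* Let $M$ be a full $n$-model, let $\tau$ be a substitution, and let $\gamma$ be the formula to the left of $\Rrightarrow$ in $\lambda_k$.

If $\tau p_k$ is possible, so is every $\tau a_j$. Every normal $\tau a_{j+1}$-world is a $\tau a_j$-world, so in that case
$$S(w,\tau a_j)\subseteq[\neg\tau a_{j+1}]\iff\operatorname{rk}(w,\tau a_j)<\operatorname{rk}(w,\tau a_{j+1}).$$
By Lemma 13, therefore, $M\vDash\tau\gamma$ iff $\tau p_k$ is possible and
$$\operatorname{rk}(w,\tau a_0)<\dots<\operatorname{rk}(w,\tau a_k)\quad\text{for every normal }w\in[\tau q].\tag{$*$}$$

Suppose $n<k$. There are only $n+1$ ranks, so $(*)$ implies $M\vDash\neg\tau q$. Hence $M\vDash\tau\lambda_k$ for every $\tau$.

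Suppose $k\le n$. Let $\tau$ fix each $p_j$, and put
$$\tau q=\bigwedge_{j<k}(\Diamond_{j+1}p_j\wedge\Box_{j+1}\neg a_{j+1}).$$
Consider a structure with normal worlds $w_0,\dots,w_k$ in which $p_j$ holds only at $w_j$. Let the classes of $R_i$ be $\{w_j\mid j<i\}$ and the remaining singletons. Then $\tau q$ holds at $w_0$. Since $\tau q$ and $p_k$ have depth $0$, both are possible in $M$.

At every normal $\tau q$-world of $M$ we have $\operatorname{rk}(w,a_j)\le j+1<\operatorname{rk}(w,a_{j+1})$ for $j<k$. Thus $M\vDash\tau\gamma$ but $M\nvDash\neg\tau q$, so $M\nvDash\tau\lambda_k$.

The inclusions come from Proposition 11, and $\lambda_{n+1}\in\Lambda_n\setminus\Lambda_{n+1}$. ∎

### 4.3 Recovering the modal operators

Let $D(x,z,s)$ be the pure formula
$$P(s)\wedge P(\neg s)\wedge\langle z;t(x),x\rangle\wedge\langle\neg z\wedge s;\ \neg x\vee\neg s,\ s\rangle\wedge\langle\neg z\wedge\neg s;\ \neg x\vee s,\ \neg s\rangle.$$

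**Theorem 15.** Let $M$ be a full $n$-model with $n\ge1$, and let $p$ be any atom. For all $\varphi$ and $\psi$, the following are equivalent:

1. $M\vDash\Box_n\varphi\to\psi$ and $M\vDash\psi\to\Box_1\varphi$;
2. $M\vDash D(\varphi,\psi,\Box_np)$;
3. $M\vDash D(\varphi,\psi,\rho)$ for some formula $\rho$.

In particular, for $n=1$, Item 3 holds iff $M\vDash\psi\leftrightarrow\Box_M\varphi$. Moreover, $M\vDash\psi\leftrightarrow\Box_L\varphi$ iff $M\vDash(\varphi\Rrightarrow\psi)\wedge(P(\neg\varphi)\Rrightarrow\neg\psi)$.

*Proof.* We use Lemma 13 throughout. Since $S(w,t(\varphi))=R_1(w)$, the third conjunct of $D$ holds in $M$ iff $M\vDash\psi\to\Box_1\varphi$.

$(1\Rightarrow2)$ Put $\rho=\Box_np$. Both $\rho$ and $\neg\rho$ are satisfiable formulas of depth $0$, so both are possible. If a normal $w$ satisfies $\neg\psi\wedge\rho$, then $R_n(w)$ meets $[\neg\varphi]$. Hence
$$S(w,\neg\varphi\vee\neg\rho)\subseteq R_n(w)\subseteq[\rho].$$
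This gives the fourth conjunct. The fifth is symmetric.

$(2\Rightarrow3)$ Immediate.

$(3\Rightarrow1)$ Both $\rho$ and $\neg\rho$ are possible. Let a normal $w$ satisfy $\neg\psi$. By symmetry, assume $w\Vdash\rho$, so that $S(w,\neg\varphi\vee\neg\rho)\subseteq[\rho]$. If the rank of $\neg\varphi\vee\neg\rho$ at $w$ were $n+1$, this set would contain every normal $\neg\rho$-world, and there is such a world. So the set is a non-empty subset of $R_n(w)$. Its members satisfy $\rho$, and hence $\neg\varphi$. Thus $w\nVdash\Box_n\varphi$.

The condition in the last assertion says that $M\vDash\psi$ if $M\vDash\varphi$, and that $M\vDash\neg\psi$ otherwise. ∎

### 4.4 Non-axiomatizability

Let $\mathbf K_u$ be the set of formulas in $\neg,\to,\Box,\forall$ that are true throughout every Kripke model, where $\Box$ is the ordinary box and $\forall$ is the universal modality, with dual $\exists$. A formula $A$ is *unifiable* if $\sigma A\in\mathbf K_u$ for some substitution $\sigma$.

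**Fact 16 (Wolter and Zakharyaschev [16, Lemma 2.4]).** From a Minsky program and two configurations, one can compute a formula that is unifiable iff the program leads from the first configuration to the second. Hence unifiability is $\Sigma^0_1$-complete.

In [16] the program and the first configuration are fixed in advance. The construction is uniform in them, and the proof of the lemma does not depend on their choice.

Given $A$, choose new atoms $r$ and $s$, and a new atom $z_B$ for each subformula $\forall B$ of $A$. Put $c:=\neg t(r)>r$. This counterpossible will mark worlds without successors, which the non-empty selections cannot represent directly. Let the translation ${}^\circ$ fix atoms, commute with $\neg$ and $\to$, and satisfy
$$(\Box B)^\circ=c\vee(t(r)>B^\circ),\qquad(\forall B)^\circ=z_B.$$
Let $\gamma_A$ be the conjunction of $A^\circ$ with the formulas $D(B^\circ,z_B,s)$ for all subformulas $\forall B$ of $A$. It is pure.

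**Lemma 17 (Reduction Lemma).** Let $M$ be a full $n$-model with $n\ge1$. Then $A$ is unifiable iff $M\vDash\tau\gamma_A$ for some substitution $\tau$ in $\mathscr L_n$.

*Proof.* $(\Rightarrow)$ Suppose $\sigma A\in\mathbf K_u$. Define $B^\dagger$ like $B^\circ$, except that $(\forall B)^\dagger=\Box_nB^\dagger$.

Turn each $R_n$-class $X$ into a Kripke model, with atoms evaluated as in $M$, by letting $w$ see $u$ iff $w\nVdash c$ and $u\in f(w,t(r))$. This is a relation on $X$, since $f(w,t(r))\subseteq R_1(w)$. By induction, $B$ holds at $w$ in this Kripke model iff $M,w\Vdash B^\dagger$. Therefore $M\vDash(\sigma A)^\dagger$.

For the atoms $p$ of $A$ and the new atoms, put
$$\tau p=(\sigma p)^\dagger,\qquad\tau z_B=\Box_n(\sigma B)^\dagger,\qquad\tau r=r,\qquad\tau s=\Box_nr.$$
Then $\tau(B^\circ)=(\sigma B)^\dagger$ for every subformula $B$ of $A$. Hence $M\vDash\tau(A^\circ)$, and the other conjuncts of $\tau\gamma_A$ hold by Theorem 15.

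$(\Leftarrow)$ Suppose $M\vDash\tau\gamma_A$. The values of $\tau$ may contain arbitrary conditionals and boxes, so we must translate them back into the language of $\mathbf K_u$. Put $\eta=\tau r$ and $T=t(\eta)$. Let ${}^*$ fix atoms and commute with $\neg$ and $\to$. Its other clauses are
$$\begin{aligned}
(\Box_i\theta)^*&=\forall\theta^*,\\
(\Box_L\theta)^*&=\top\text{ if }M\vDash\theta,\text{ and }\bot\text{ otherwise},\\
(T>\beta)^*&=\Box\beta^*\wedge(\Box\bot\to\beta^*),\\
(\neg T>\beta)^*&=\Box\bot\text{ if }\beta=\eta,\text{ and }\top\text{ otherwise},\\
(\alpha>\beta)^*&=\big(\exists\alpha^*\wedge\forall(\alpha^*\to\beta^*)\big)\vee(\Box_L(\alpha\to\beta))^*\quad\text{for }\alpha\notin\{T,\neg T\}.
\end{aligned}$$
We show that $\sigma p=(\tau p)^*$ unifies $A$.

Let $K$ be any Kripke model, with domain $X$ disjoint from $M$ and with relation $R$. Form $M^+$ by adding $X$ to $M$ as a set of normal worlds, with atoms evaluated as in $K$. Make $X$ a single class of each of $R_1,\dots,R_n$. Add a non-normal world $e$ satisfying every formula, and a non-normal world $e'$ satisfying every formula except $\eta$. For $w\in X$, put
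$$f(w,T)=\begin{cases}\{w\}&\text{if }R(w)=\varnothing,\\R(w)&\text{otherwise,}\end{cases}\qquad
f(w,\neg T)=\begin{cases}\{e\}&\text{if }R(w)=\varnothing,\\\{e'\}&\text{otherwise,}\end{cases}$$
and complete by default. The displayed pairs are regular, because $S(w,T)=X$, while $\neg T$ is impossible and true at both $e$ and $e'$. By Corollary 8, $M^+$ is full. So $M^+\vDash\theta$ iff $M\vDash\theta$, for every $\theta$.

*Claim 1.* For $w\in X$, we have $M^+,w\Vdash\theta$ iff $K,w\Vdash\theta^*$.

We use induction on $\theta$. All clauses but the last can be read off the construction. For the last, suppose first that $X$ meets $[\alpha]$. Then $f(w,\alpha)=X\cap[\alpha]$, so the first disjunct gives the truth condition, and the second disjunct implies the first. If $X$ does not meet $[\alpha]$, then the first disjunct is false. The selection is $N^+\cap[\alpha]$ if this set is non-empty, and $\{e\}$ otherwise. In both cases $\alpha>\beta$ holds at $w$ iff $M^+\vDash\alpha\to\beta$, as the second disjunct requires.

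*Claim 2.* For $w\in X$ and each subformula $B$ of $A$, we have $K,w\Vdash\sigma B$ iff $M^+,w\Vdash\tau(B^\circ)$.

We use induction on $B$. The atomic case is Claim 1, and the Boolean cases are immediate.

Case $\Box B$: The formula $\tau c=\neg T>\eta$ holds at $w$ iff $R(w)=\varnothing$. Hence $\tau((\Box B)^\circ)$ holds at $w$ iff $R(w)\subseteq[\tau(B^\circ)]$.

Case $\forall B$: We have $M^+\vDash D(\tau(B^\circ),\tau z_B,\tau s)$ and $R_1(w)=R_n(w)=X$. By Theorem 15, $\tau z_B$ holds at $w$ iff $X\subseteq[\tau(B^\circ)]$.

Since $M^+\vDash\tau(A^\circ)$, Claim 2 shows that $\sigma A$ is true throughout $K$. The substitution $\sigma$ does not depend on $K$, so $\sigma A\in\mathbf K_u$. ∎

**Theorem 18.** For every $n\ge1$, the set $\Lambda_n$ is $\Pi^0_1$-complete. No set $\Lambda$ with $\bigcap_n\Lambda_n\subseteq\Lambda\subseteq\Lambda_1$ is recursively enumerable.

*Proof.* Put $\mu_A:=\gamma_A\Rrightarrow\neg t(r)$. By Lemmas 13 and 17, for each $n\ge1$, we have $\mu_A\in\Lambda_n$ iff $A$ is not unifiable. Thus $A\mapsto\mu_A$ reduces non-unifiability to every $\Lambda$ in the stated interval. By Fact 16, each such $\Lambda$ is $\Pi^0_1$-hard. The upper bound for $\Lambda_n$ follows from Theorem 9. ∎

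**Remark.** For $n=0$, the proof of Lemma 17 applies to formulas and unifiers without $\forall$. Take $X=N$ in the first half, and delete the first disjunct from the last clause for ${}^*$. This reduces non-unifiability in $\mathbf K$ to $\Lambda_0$. Pawlowski's recent preprint [13, Theorem 3.13] shows that problem to be undecidable, which implies that $\Lambda_0$ is not recursively enumerable either. No other result here uses [13].

## 5 The Modal Laws

We now take $n=1$ and omit the conditional instead of the boxes. Let $\mathbf{ML}$ be the normal bimodal logic with the S5 axioms for $\Box_M$ and $\Box_L$, the axiom $\Box_Lp\to\Box_Mp$, and
$$\text{(NC)}\qquad\Diamond_L(\Diamond_Mp\to\Box_Mp).$$
The new axiom says that nothing is metaphysically contingent as a matter of logic. It corresponds to the familiar admissible rule $\Diamond p\wedge\Diamond\neg p/\bot$ of S5. It is not a theorem of **SCP1**, since it fails when $N$ is a single $R_1$-class on which $p$ varies. The substitution in the next proof is of the Löwenheim form used for S5 by Dzik [4].

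**Theorem 19 (Soundness and Completeness).** A formula without $>$ is a $1$-law iff it is a theorem of $\mathbf{ML}$.

*Proof.* $(\Leftarrow)$ The laws include the valid formulas and are closed under modus ponens, necessitation and substitution. For (NC), add to a full model one normal world forming its own $R_1$-class, with default selections. The result is full by Corollary 8, and every instance of $\Diamond_Mp\to\Box_Mp$ holds at the new world.

$(\Rightarrow)$ Let $\varphi(p_1,\dots,p_m)\notin\mathbf{ML}$. A generated submodel $K$ of the canonical model refutes $\varphi$ and verifies all theorems of $\mathbf{ML}$. In $K$, the operator $\Box_L$ is universal and $\Box_M$ is interpreted by an equivalence relation.

Identify assignments to $p_1,\dots,p_m$ with conjunctions of literals. The *type* of an equivalence class is the set of assignments realized in it. A class has type $U$ iff its worlds satisfy
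$$\chi_U=\Box_M\bigvee U\wedge\bigwedge_{v\in U}\Diamond_Mv.$$
Let $\mathcal T$ be the finite set of types occurring in $K$.

Some member of $\mathcal T$ is a singleton. Otherwise choose $v_U\in U$ for each $U\in\mathcal T$, and put $\theta=\bigvee_{U\in\mathcal T}(\chi_U\wedge v_U)$. Then $\theta$ varies within every class, contrary to an instance of (NC).

Fix $\{v\}\in\mathcal T$, put $\chi=\bigvee_{U\in\mathcal T}\chi_U$, and define
$$\sigma p_i=\begin{cases}\chi\to p_i&\text{if $v$ makes $p_i$ true,}\\\chi\wedge p_i&\text{otherwise.}\end{cases}$$
Every non-empty type occurs in a full model $M$, since $\chi_U$ is satisfiable and has depth $0$. Reinterpreting each $p_i$ as $\sigma p_i$ leaves the classes with types in $\mathcal T$ unchanged and gives all other classes type $\{v\}$. Exactly the types in $\mathcal T$ then occur.

By induction, the truth value at a world of a conditional-free formula in $p_1,\dots,p_m$ depends only on the world's assignment, the type of its class, and the set of types that occur. Hence $M\nvDash\sigma\varphi$, and $\varphi$ is not a law. ∎

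## 6 Application

**Case 1: Excluding vacuism.** The non-emptiness constraint of **SCP1** does not by itself exclude vacuism about logically impossible antecedents. If all selections are made by default, every such antecedent selects $\{e\}$ and so yields every consequent. Fullness does exclude this: $\Diamond_L\neg(\neg t(p)>p)$ is a law. For any $\eta$, the construction of $M^+$ in Lemma 17 gives a full model in which $\neg t(\eta)>\eta$ fails at each new world that has a successor.

**Case 2: Adding physical necessity.** Suppose that physical necessity is inserted below metaphysical necessity, so that $n$ rises from $1$ to $2$. By Proposition 11, no formula of the old language changes its validity. Nevertheless, the pure law $\lambda_2$ is lost. It says that no consistent description can guarantee three increasingly remote logical possibilities. With the extra stratum such a description exists: one supposition is physically possible, a second is only metaphysically possible, and a third is only logically possible. It follows that $\lambda_2$ is an explicit pure law of full **SCP1** models that **SCP1** does not prove.

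**Case 3: Recovering necessity without vacuism.** Theorem 15 provides a counterpart to the definitions of Lewis and Williamson. In a full **SCP1** model, whether $\psi$ is equivalent to $\Box_M\varphi$, or to $\Box_L\varphi$, is settled by which instances of fixed pure formulas hold throughout the model. The characterization is implicit, and for $\Box_M$ it quantifies over an auxiliary sentence.

## 7 Conclusion

The pure validities of stratified counterpossible logic do not depend on the number of strata, and fullness up to a fixed depth adds no valid schema. In full models the pure laws determine the number of strata, and for $n\ge1$ they cannot be recursively axiomatized. For the stratification of **SCP1**, the purely modal laws need only one additional axiom.

The proofs use two features of the semantics of [7]: selections are indexed by formulas, and no centering condition is imposed. We leave open whether the same results hold when selections come from a centered similarity ordering, or when the non-normal worlds must obey a non-classical logic.
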